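# Average Complexity of Mining Maximal Frequent Patterns in Bernoulli and Markovian Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unless P = NP, the maximal frequent patterns of a database cannot be listed in time polynomial in the input and the output. We determine what happens on average in three models. When the items are independent and given in order of increasing probability, an exact algorithm is output-polynomial on average. The exponent is an absolute, though very large, constant: it is the same for all dimensions, thresholds and item probabilities. When an arbitrary database with polynomially related dimensions is perturbed by constant noise, both the maximal frequent and the minimal infrequent patterns can be listed in output-polynomial time with high probability, with an exponent that depends on the noise and on the relation between the dimensions. Finally, under a randomized form of Feige's hypothesis, no exact algorithm is output-polynomial on average for a Markovian source of order 12 whose transition probabilities depend on the number of items.

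## 1 Introduction

The frequent patterns of a database are determined by the maximal ones, which form the *positive border*. This border can be exponentially smaller than the family of frequent patterns, or of closed frequent patterns. One would like to compute it in *output-polynomial* time, that is, in time polynomial in the sizes of the database and of the border.

In the worst case this is impossible unless P = NP, as Boros, Gurvich, Khachiyan and Makino showed [4]. The *negative border*, made of the minimal infrequent patterns, is also difficult. Computing it includes hypergraph dualization, which has a quasi-polynomial lower bound under the Exponential Time Hypothesis [10].

Lhote, Rioult and Soulet [13] argued that extreme cases misrepresent the difficulty of pattern mining. They estimated the mean number of frequent patterns in Bernoulli and Markovian databases, and left the study of the borders open. Behind their counts lies an algorithmic question: is mining easy on random databases, and do correlations change the answer?

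Related work is mostly about mean values. Candidate-based algorithms are analysed in [15, 7]. Closed patterns are counted in [8, 17] and, very precisely for a fixed item probability, by Bodini [3]. The minimal edges of a random hypergraph, which correspond to the positive border at threshold 1, are counted in [2]. The closest work is that of David, Lhote, Mary and Rioult [6]. They count minimal transversals, including with unequal vertex probabilities, and deduce upper bounds on the average cost of generating them. Means can be dominated by rare databases, so they do not by themselves compare the running time with the output of the database at hand.

In this article we make that comparison. The main result is that the worst-case obstruction of [4] disappears for *every* product distribution and *every* threshold, provided the ranking of the items by probability is known. To our knowledge no such theorem was available. Two shorter results show the role of correlations. They are harmless when every entry retains a constant amount of randomness. Without this condition, a Markovian source of bounded order is conditionally hard.

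## 2 Database modelization

### 2.1 Definitions and notations

A database has items $\mathcal I=\{1,\dots,m\}$ and $n$ transactions, which are subsets of $\mathcal I$. We view it as a binary matrix with one column per item. We write $[i]=\{1,\dots,i\}$ and $(i,m]=\mathcal I\setminus[i]$. Logarithms are natural.

A *pattern* is a set $A\subseteq\mathcal I$. Its *support* is the set of transactions containing it, and $f(A)$ is the size of the support. A threshold $1\le\gamma\le n$ is given.

**Definition 1.** A pattern $A$ is *frequent* if $f(A)\ge\gamma$. It is *closed* if it is the intersection of its support, the empty intersection being $\mathcal I$. We denote by $M$ the number of maximal frequent patterns, by $C^+$ the number of frequent closed patterns, and by $C^-$ the number of infrequent closed patterns.

An algorithm is *exact* if its output is correct on every database.

### 2.2 Hypotheses

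The main theorem needs neither of the following hypotheses.

$(\mathcal H_1)$ *Sizes.* $m^{1/c_0}\le n\le m^{c_0}$ for a constant $c_0$.

$(\mathcal H_2)$ *Feige's hypothesis [9], in randomized form.* For every constant $\Delta$, no randomized polynomial-time algorithm answers "unsatisfiable" with probability at least $1/2$ on a random 3CNF formula with $k$ variables and $\Delta k$ clauses, and with probability $o(1)$ on each satisfiable one.

### 2.3 Bernoulli model

**Model 1.** The entries are independent, and item $j$ belongs to each transaction with probability $p_j$. The items are numbered so that $p_1\le\dots\le p_m$.

The $p_j$ may depend on $m$ and $n$ in any way. The Bernoulli model of [13] is the case where they are equal and constant.

### 2.4 Markovian and noisy models

**Model 2** ([13]). The transactions are independent. Each is the word of length $m$ emitted by a homogeneous binary Markov chain of a given order.

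**Model 3.** Fix $0<\varepsilon\le1/2$. Independently, each entry is forced to 1 with probability $\varepsilon$ and forced to 0 with probability $\varepsilon$. An adversary then chooses all the other entries.

Model 3 covers every source in which each entry, given the previous ones, equals 1 with probability in $[\varepsilon,1-\varepsilon]$, as in [18]. It thus covers Model 2 with fixed positive initial and transition probabilities. It also covers any database whose entries are flipped independently with probability $\varepsilon$, as in smoothed analysis [19].

## 3 Theoretical results

The algorithm combines three known techniques: closed pattern enumeration [20], intersection of transactions [14] and look-ahead pruning [1].

There are two basic searches for the positive border. The first starts from the closure of $\emptyset$, repeatedly adds an item and takes the closure, and expands only frequent patterns. The second starts from $\mathcal I$, repeatedly intersects with a transaction, and expands only infrequent patterns. Both meet every maximal frequent pattern. They expand at most $C^+$ and $C^-$ patterns respectively, at polynomial cost each.

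Consider the binary tree whose nodes of level $i$ are the sets $A\subseteq[i]$. The children of $A$ are $A$ and $A\cup\{i+1\}$. Such a node is *open* if $A$ is frequent and $A\cup(i,m]$ is infrequent. Its *residual database* consists of the transactions containing $A$, restricted to the items $(i,m]$.

**Algorithm.** For $N=1,2,4,\dots$, explore the tree from the root as follows.

1. At a node that is not open, record $A\cup(i,m]$ if it is frequent, and do not descend.
2. At an open node, run both basic searches on the residual database, for at most $N$ expansions each. If one finishes, record $A\cup Z$ for each maximal frequent $Z$ that it finds, and do not descend. Otherwise visit both children.
3. If more than $N$ open nodes are visited, restart with the next $N$. Otherwise output the recorded patterns that are maximal frequent, and stop.

Every maximal frequent pattern is recorded at the node where its branch stops, so the algorithm is exact. Let $T$ be its running time.

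**Theorem 1 (Independent items).** *There is an absolute constant $c$ such that in Model 1, for all $m,n,\gamma$, all $p_1\le\dots\le p_m$ and all $\delta\in(0,1)$,*
$$\Pr\big[T>(2mnM/\delta)^c\big]\le\delta .$$

Here $M$ is the size of the border of the database actually drawn. The algorithm uses the ranking of the $p_j$, but not their values. Replacing $\delta$ by $\delta/n$ covers all thresholds simultaneously. Integrating the tail gives polynomial average time in the sense of Levin [12], with the output counted in the size.

**Corollary 1.** *In Model 1, $\mathbb E\big[T^{1/(2c)}/(mnM)\big]$ is bounded by an absolute constant.*

**Theorem 2 (Noisy databases).** *In Model 3 under $(\mathcal H_1)$, the following holds with probability $1-m^{-\Omega(\log m)}$, for all thresholds simultaneously. We have $T\le(mM)^{O(1)}$, and an exact algorithm computes the negative border in time polynomial in $m$ and in the size of that border. The constants depend on $\varepsilon$ and $c_0$.*

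Theorem 1 allows probabilities close to 0 or 1, and Theorem 2 allows correlations. The two cannot be allowed together.

**Theorem 3 (Markovian databases).** *Assume $(\mathcal H_2)$. There is an explicit family of sources in Model 2, of order 12 and with transition probabilities depending on $m$, with $n=\Theta(m^2)$ and $\gamma\sim n/e$, for which the following holds. No exact algorithm computes the positive border in time $(mnM)^{O(1)}$ with probability at least $2/3$, even if it knows the source.*

## 4 Proof of Theorem 1

We show that when $M$ is small, there are few open nodes down to a suitable level, and that one of the basic searches is cheap at each open node of that level.

By continuity we may assume $0<p_j<1$. All $O(\cdot)$ constants in this section are absolute. We use the Chernoff bound in this form: a sum of independent $[0,1]$-valued variables with mean at least $z$ is below $z/2$ with probability at most $e^{-z/8}$.

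### 4.1 Weights, heights and minors

The *weight* of item $j$ is $\mu_j=\gamma\log(1/p_j)$, so that $\mu_1\ge\dots\ge\mu_m$. Put $\mu(A)=\sum_{j\in A}\mu_j$. The *height* of $A$ is
$$h(A)=\sum_{v=\gamma}^{f(A)}\gamma/v\ \le\ n .$$
It is positive exactly when $A$ is frequent. A real $\Lambda$ is *admissible* if $\Lambda\ge\log(100mn)$.

Take a pattern $X$ and disjoint nonempty sets of items outside $X$, called *groups*. The associated *minor* keeps the transactions containing $X$ and has one item per group, present when the whole group is present. Given the columns of $X$, it follows Model 1, with the weights of the groups. Residual databases are minors.

A minor has at most $M$ maximal frequent patterns. Indeed, extend each one, together with $X$, to a maximal frequent pattern $Z$ of the database. It is recovered as the set of groups contained in $Z$.

**Lemma 1.** *Let $A$ and $D$ be disjoint and let $x\ge0$. Given the columns outside $D$,*
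$$\Pr[A\cup D\text{ frequent}]\le e^{h(A)-\mu(D)/2},\tag{1}$$
$$\Pr[h(A\cup D)\le h(A)-x]\le e^{\mu(D)-x/2}.\tag{2}$$
*For any fixed patterns $A$ and $A'$,*
$$\Pr[A\text{ infrequent},\ A'\text{ frequent}]\le e^{(4\mu(A\setminus A')-\mu(A'\setminus A))/6}.\tag{3}$$

*Proof.* Give the transactions containing $A$ independent exponential lifetimes of mean $\gamma$. The number of survivors at time $\mu(D)$ has the law of $f(A\cup D)$. The time spent with $v$ survivors is $(\gamma/v)\zeta_v$, where the $\zeta_v$ are independent standard exponentials [16]. For $0\le a\le1$ we have $\mathbb Ee^{a\zeta/2}\le e^a$ and $\mathbb Ee^{-a\zeta}\le e^{-a/2}$.

The event in (1) requires $\sum_{v=\gamma}^{f(A)}(\gamma/v)\zeta_v>\mu(D)$. The event in (2) requires a fixed part of this sum, whose coefficients total at least $x$, to be at most $\mu(D)$. Markov's inequality gives both bounds.

For (3), condition on the columns of $A\cap A'$. Apply (2) with $x=h(A\cap A')$ to the first event and (1) to the second. Then use $\min(a,b)\le a^{2/3}b^{1/3}$. ∎

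### 4.2 Open nodes

The next lemma is a probabilistic analogue of a fact about knapsack constraints (see [11]): a solution that cannot accept its lightest missing item is maximal.

**Lemma 2.** *Let $\Lambda$ be admissible and suppose $\sum_{l\le i}e^{-\mu_l/16}\le\Lambda$. Outside an event of probability $e^{-3\Lambda}$, the inequality $M\le e^\Lambda$ implies the following.*

*(a) At most $e^{20\Lambda}$ open nodes have level at most $i$.*

*(b) If $\mu((i,m])\le8\max(\mu_i,\Lambda)$, the open nodes of level $i$ lie in a family of at most $e^{150\Lambda}$ frequent patterns that is determined by the first $i$ columns.*

*Proof.* For $i=0$ both statements are trivial, and we then impose no condition in (b). The hypothesis passes to lower levels, so consider one level $i\ge1$. For $i\le j\le m$ and an integer $H\ge1$, let
$$\mathcal A_{j,H}=\{A\subseteq[i]:\ 0<h(A\cup(j,m])\le H\},\qquad y=4H+32\Lambda .$$
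Call $A\in\mathcal A_{j,H}$ *bad* if $A\cup(j,m]\cup D$ is frequent for some $D\subseteq[i]\setminus A$ with $\mu(D)>y$.

For a fixed $D$, the members of $\mathcal A_{j,H}$ disjoint from $D$ form a subfamily determined by the columns outside $D$. By (1), the expected proportion of this subfamily made bad by $D$ is at most $e^{H-\mu(D)/2}$. So the expected proportion of bad members of $\mathcal A_{j,H}$ is at most
$$\sum_{\mu(D)>y}e^{H-\mu(D)/2}\le e^{H-y/4}\prod_{l\le i}(1+e^{-\mu_l/4})\le e^{-7\Lambda}.$$
With probability at least $1-e^{-5\Lambda}$, for all levels, all $j$ and all $H\le n$, at most half of the members are bad.

A member that is not bad equals $(Z\cap[i])\setminus D$, with $Z$ maximal frequent and $\mu(D)\le y$. Put $s=\Lambda/\max(\mu_i,16\Lambda)$. Either $s=1/16$, or $s\mu_l\ge\Lambda$ for all $l\le i$. In both cases $\sum_{l\le i}e^{-s\mu_l}\le\Lambda$, so there are at most $e^{sy+\Lambda}$ choices of $D$. If $M\le e^\Lambda$, we obtain
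$$|\mathcal A_{j,H}|\le e^{5\Lambda+4sH}\quad\text{for all }H.\tag{4}$$
Let $\mathcal G_j$ denote the event (4). It is determined by the columns in $[i]\cup(j,m]$.

(a) For each open $A$ there is $j>i$ such that $A\cup(j,m]$ is frequent and becomes infrequent when $j$ is added. Condition on all columns except $j$, and let $H=\lceil h(A\cup(j,m])\rceil$. By (2), and since $s\mu_j\le\Lambda$, this happens with probability at most
$$\min\big(1,e^{\mu_j-(H-1)/2}\big)\le e^{8s(\mu_j-(H-1)/2)}\le e^{8\Lambda+1-4sH}.$$
On $\mathcal G_j$, the conditional mean number of such $A$ is therefore at most $ne^{13\Lambda+1}$. The sum over $j$ and over the levels is at most $e^{15\Lambda}$. Markov's inequality gives (a), up to probability $2e^{-5\Lambda}$.

(b) Let $z=\mu((i,m])$ and $H_1=\lceil4z+48\Lambda\rceil$. Since $sz\le8\Lambda$, on $\mathcal G_m$ the family $\mathcal A_{m,H_1}$ has at most $e^{150\Lambda}$ members. Condition on the first $i$ columns, with $\mathcal G_m$ holding. By (2), an open node lies outside this family with probability at most
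$$\sum_{H_1<H\le n}e^{5\Lambda+H/4}\,e^{z-(H-1)/2}\le e^{-6\Lambda}.\qquad∎$$

### 4.3 Databases in which almost everything is frequent

**Lemma 3.** *We have $\mathbb EC^-\le e^{\mu(\mathcal I)}$ and $\min(C^+,C^-)\le Me^{3h(\emptyset)}$.*

*Proof.* A closed pattern is determined by its support, which contains all transactions equal to $\mathcal I$. With $\pi=e^{-\mu(\mathcal I)/\gamma}$, this gives
$$\mathbb EC^-\le\sum_{k<\gamma}\binom nk(1-\pi)^{n-k}\le\pi^{-\gamma}.$$

If $n<2\gamma$, then $h(\emptyset)\ge(n-\gamma)/2$. The support of a frequent closed pattern contains that of a maximal one, so $C^+\le2^{n-\gamma}M$. If $n\ge2\gamma$, then $h(\emptyset)\ge\gamma\log(n/\gamma)$ and $C^-\le(en/\gamma)^\gamma\le e^{3h(\emptyset)}$. ∎

The next lemma is the core of the proof. It concerns the hypergraph formed by the complements of the transactions.

Let $\nu,x_1,\dots,x_m>0$. For nonempty $S\subseteq\mathcal I$, let the $\xi_S$ be independent Poisson variables with means $\nu\prod_{j\in S}x_j$. We regard $S$ as an *edge* of multiplicity $\xi_S$. Let $\Xi(E)$ count the edges contained in $E$, with multiplicity.

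**Lemma 4.** *Let $g\ge1$ be an integer and let $L\ge\log(100m)$. Suppose that $\sigma=L/g\ge2$ and $\nu\ge ge^{-\sigma}$. Then at least one of the following holds.*

*(A) The mean number of sets $E$ that are unions of edges and satisfy $\Xi(E)<g$ is at most $e^{O(L)}$.*

*(B) With probability at least $1-e^{-L}$, more than $e^L$ sets are minimal subject to $\Xi(E)\ge g$.*

*Proof.* Edges of size one are *loops*, and the others are *long*. Let $\lambda(E)$ be the mean number of long edges in $E$, and put $w_j=\log(1+x_j)$. For $j\notin E$, the increment $\lambda(E\cup\{j\})-\lambda(E)$ equals $\nu x_j(e^{w(E)}-1)$. It therefore lies between $\nu w_j(e^{w(E)}-1)$ and $\nu w_j(e^{w(E)+w_j}-1)$.

Define $\omega>0$ by $\nu\omega(e^\omega-1)=L$, and put $u_j=2gw_j/\omega$. The hypothesis on $\nu$ gives
$$\omega\le2\sigma,\qquad \nu\omega/(2g)\ge e^{-2\sigma},\qquad \nu\ge Le^{-2\sigma}.$$
For the increments it follows that
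$$\lambda(E\cup\{j\})-\lambda(E)\le\sigma u_j/2\quad\text{if }u(E)+u_j\le2g,\tag{5}$$
$$\lambda(E\cup\{j\})-\lambda(E)\ge\kappa\sigma u_j/2\quad\text{if }u(E)\ge2g\kappa,\ \kappa\ge1.\tag{6}$$

Let $\pi_j(t)$ be the probability that $j$ has exactly $t$ loops, and let $y_j=x_je^{-\nu x_j}=\pi_j(1)/\nu$. Consider two conditions.

(S1) For some integer $t\ge1$, $\ \sum_{j:\,u_j\le t}\pi_j(t)\ge Le^{100\sigma t}$.

(S2) For some integer $2\le d\le\sigma$, $\ \sum_{j:\,u_j\le1/d}y_j\ge de^{100\sigma/d}$.

**Step 1: if both conditions fail, then (A) holds.** Let $\rho_0=e^{-105\sigma}$. Given $j$ and $t$, put $t'=\max(t,\lceil u_j\rceil)\le t+u_j$. If $t'>t$, then $t'\le2u_j$ and $\nu x_j\ge\nu w_j\ge e^{-2\sigma}u_j$, so $\nu x_j/t'\ge e^{-3\sigma}$. In all cases $\pi_j(t)\le e^{3\sigma t'}\pi_j(t')$. Since (S1) fails,
$$\sum_j\sum_{t\ge1}\pi_j(t)\rho_0^{t+u_j}\le\sum_{t'\ge1}t'e^{3\sigma t'}\rho_0^{t'}Le^{100\sigma t'}\le L.\tag{7}$$
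In particular $\nu\sum_jy_j\rho_0^{u_j}\le L/\rho_0$.

Let $K=2e^{200}$, $\rho=e^{-K\sigma}$ and $Y=\sum_jy_j\rho^{u_j}$. Let $d_*$ be the largest power of two not exceeding $\sigma$. We bound $Y$ in three parts.

- Items with $u_j>1/2$ have $\rho^{u_j}\le\rho_0^{u_j+2}$. They contribute at most $\rho_0L/\nu\le1$.
- For $d=2,4,\dots,d_*$, items with $1/(2d)<u_j\le1/d$ contribute at most $d$, since (S2) fails.
- The remaining items contribute at most $d_*e^{100\sigma/d_*}\le e^{200}\sigma$.

Thus $Y\le(e^{200}+3)\sigma$, and
$$\rho\nu(e^Y-1)\le\rho\,\nu Y\,e^Y\le L(\rho/\rho_0)e^Y\le L.\tag{8}$$

Fix a nonempty $E$. Let $j_*$ maximize $u_j$ on $E$, and put $E'=E\setminus\{j_*\}$. Suppose $E$ is counted in (A). Then $E'$ splits into the set $E_1$ of its items having loops and fewer than $g$ nonempty parts $D_1,\dots,D_r$ of loopless items. These parts lie in distinct long edges inside $E$.

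We bound the probability of a given splitting by inserting the factor $\rho^{\Xi(E)-g}\ge1$. For a Poisson variable of mean $a$ we have $\mathbb E\rho^\xi=e^{-(1-\rho)a}$ and $\mathbb E[\xi\rho^\xi]=\rho ae^{-(1-\rho)a}$. Summing over the choices of long edges gives the bound
$$\rho^{-g}e^{-\lambda(E)/2}e^{-\nu x_{j_*}/2}\,e^{gw(E)}\prod_{j\in E_1}\Big(\sum_{t\ge1}\pi_j(t)\rho^t\Big)\prod_{l=1}^r\Big(\rho\nu\prod_{j\in D_l}y_j\Big).$$
Here we used that the edges between $D_l$ and $E$ have total mean at most $\nu e^{w(E)}\prod_{j\in D_l}x_j$.

The inequality $1+x\le2e^\sigma\exp(xe^{-\sigma}/2)$ gives $e^{gw_{j_*}-\nu x_{j_*}/2}\le e^{2L}$. Also $gw(E')\le\sigma u(E')$. Adding the items of $E$ one at a time, (6) gives
$$\lambda(E)\ge\tfrac12\kappa\sigma\big(u(E')-2g\kappa\big).$$
With $\kappa=4(K+1)$, the factors preceding the two products total at most $e^{O(L)}\rho^{u(E')}$. Distribute $\rho^{u(E')}$ over the items, and sum over $j_*$, $E_1$ and the unordered family of parts. The mean in (A) is at most
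$$1+me^{O(L)}\exp\Big(\sum_{j,t}\pi_j(t)\rho^{t+u_j}+\rho\nu(e^Y-1)\Big),$$
which is $e^{O(L)}$ by (7) and (8).

**Step 2: under (S1) or (S2), we build a pool of groups.** Expose the loops only.

Under (S1), put $a=\sigma t$ and $k=\lceil g/t\rceil$. Since $m\le e^L$, we have $t\le g$. The groups are the single items with $u_j\le t$ and exactly $t$ loops. Except with probability $e^{-3L}$, their number $P$ is at least $Le^{100a}/2$.

Under (S2), put $a=\sigma/d$, $k=gd$ and $w_0=\omega/(2gd)\le a$. Items with $u_j\le1/d$ have $x_je^{-a}\le w_j\le w_0$. The sum of $w_j/w_0$ over the loopless ones has mean at least
$$z=de^{99a}/w_0\ge Le^{99a}/a^2\ge Le^{97a}.$$
Except with probability $e^{-3L}$, this sum is at least $z/2$. Pack these items greedily into $P\ge z/5$ groups $G$ with $w_0\le w(G)\le2w_0$. Then $Pw_0\ge de^{97a}$.

In both cases $a\ge1$, $k\le L$ and $P\ge Le^{95a}$. Every group has $\sigma u(G)/2\le a$, and every union of $k$ groups has $u\le2g$.

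Let $E$ be a union of fewer than $k$ groups. Another group $G$ *extends* $E$ if no long edge inside $E\cup G$ meets $G$. These events are independent for different $G$. By (5), each has probability at least $e^{-a}$. There are at most $(eP/L)^L$ sets $E$, and $Pe^{-a}\ge L\sqrt{P/L}$. Hence, except with probability
$$(eP/L)^L\exp(-Pe^{-a}/16)\le e^{-3L},$$
every such $E$ is extended by at least $Pe^{-a}/4$ groups.

**Step 3: (S1) implies (B).** By successive extensions, at least $(Pe^{-a}/(4k))^k>e^{ak}\ge e^L$ sets of $k$ groups contain no long edge. Each has $\Xi=kt\ge g$, while its proper subsets have $\Xi\le(k-1)t<g$.

**Step 4: (S2) implies (B).** Let $E$ be a union of at most $k-d$ groups, and let $\mathcal T$ be a set of $d$ other groups. A *$\mathcal T$-edge* is an edge inside $\bigcup\mathcal T$ that meets every group of $\mathcal T$. Call $\mathcal T$ *clean* if every long edge inside $E\cup\bigcup\mathcal T$ is either inside $E$ or a $\mathcal T$-edge. On the event of Step 2, at least $(Pe^{-a}/(4d))^d$ sets $\mathcal T$ are clean.

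For a fixed $E$, the numbers of $\mathcal T$-edges for different $\mathcal T$ are independent of each other and of the family of clean sets. Each is Poisson, with mean at least $\nu w_0^d$ and, by (5), at most $a$. Call $\mathcal T$ *successful* if it is clean and has exactly one $\mathcal T$-edge. Given any family of clean sets of the above size, the mean number of successful sets is at least
$$\nu w_0^de^{-a}\Big(\frac{Pe^{-a}}{4d}\Big)^d=P\cdot\frac{\nu w_0e^{-2a}}{4d}\Big(\frac{Pw_0e^{-a}}{4d}\Big)^{d-1}\ge Pe^{-5\sigma}e^{47\sigma}.$$
We used $\nu w_0\ge e^{-2\sigma}/d$ and $d-1\ge d/2$. Except with additional probability $(eP/L)^Le^{-P}\le e^{-3L}$, every $E$ therefore has at least $Pe^{2\sigma}$ successful sets.

Starting from $\emptyset$, add $g$ successful sets in turn. The final union contains exactly $g$ edges, and they determine the chosen sets up to order. We obtain at least $(Pe^{2\sigma})^g/g!>e^L$ distinct unions. In each, the union of the $g$ edges is minimal subject to $\Xi\ge g$. It meets exactly the chosen groups, so these minimal sets are distinct. ∎

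**Lemma 5.** *Let $\Lambda$ be admissible and let $R$ be a fixed pattern with $\mu(R)\le\Lambda$. Outside an event of probability $e^{-3\Lambda}$, if $\mathcal I\setminus R$ is frequent and $M\le e^\Lambda$, then $C^-\le e^{O(\Lambda)}$.*

*Proof.* Let the number of transactions be Poisson with mean $n$. It equals $n$ with probability at least $1/(e\sqrt n)\ge e^{-\Lambda}$, so it suffices to prove a bound of $2e^{-6\Lambda}$ in this model.

Let $\xi_S$ count the transactions equal to $\mathcal I\setminus S$. These are the variables of Lemma 4, with $\nu=n\prod p_j$ and $x_j=1/p_j-1$. Put $g=\gamma-\xi_\emptyset$, which is independent of the edges. The pattern $\mathcal I\setminus E$ is frequent exactly when $\Xi(E)\ge g$. It is closed exactly when $E$ is a union of edges. If $g\le0$, then $C^-=0$.

The probability that $\mathcal I\setminus R$ is frequent is at most $(e\nu/\gamma)^\gamma e^\Lambda$. We may assume that this exceeds $e^{-6\Lambda}$, so that $\nu\ge\gamma e^{-1-7\Lambda/\gamma}$.

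If $\mathcal I\setminus R$ is frequent, select $\gamma$ transactions containing it, without looking at the columns of $R$. At least $g$ of them miss an item of $R$. The number that do is binomial with mean at most $\Lambda$. So $g\le8\Lambda$ except with probability $e^{-6\Lambda}$.

For $1\le g\le\min(\gamma,8\Lambda)$, the hypotheses of Lemma 4 hold with $L=16\Lambda$. Condition on $g$. In case (A), Markov's inequality bounds $C^-$. In case (B), $M>e^\Lambda$. Either conclusion fails with probability at most $e^{-L}$. ∎

### 4.4 Databases with many light items

**Lemma 6.** *Let $\Lambda$ be admissible. Assume the following.*

*(i) For some $2000\le\ell\le\Lambda/2$, there are $P=\lceil\Lambda e^{\ell/32}\rceil$ disjoint groups with weights in $[\ell,2\ell]$.*

*(ii) Every item $j$ with $\mu_j>\Lambda$ satisfies $\mu((j,m])\ge8\mu_j$.*

*Then, outside an event of probability $e^{-\Lambda}$, the inequality $M\le e^\Lambda$ implies $\min(C^+,C^-)\le e^{O(\Lambda)}$.*

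*Proof.* Put $k=\lceil700\Lambda/\ell\rceil$, so that $700\Lambda\le\ell k\le701\Lambda$. Sort the groups by decreasing weight. Let $Q$ be the union of the first $10k$ and $R$ the union of the last $100k$. At least $P/2$ *middle* groups remain. The number of ways to choose $k$ of them is at least
$$(P/2k)^k\ge e^{\ell k/32}\ge e^{21\Lambda}.$$

Let $H_0=2\mu(Q)+6\Lambda$. If $h(\emptyset)\le H_0$, Lemma 3 concludes. So assume $h(\emptyset)>H_0$.

**Heavy items.** Let $[b]$ be the set of items of weight greater than $\Lambda$. It meets no group. Starting from $A_0=\emptyset$, examine $j=1,\dots,b$. Accept $j$ if $h(A_{j-1}\cup\{j\})>H_0$, and let $A_j$ be the set accepted so far. Put $A=A_b$ and $X_*=A\cup((b,m]\setminus R)$.

Condition on the columns before $j$, and combine (1) and (2) as in the proof of (3). The probability that $j$ is rejected while $A_{j-1}\cup((j,m]\setminus R)$ is frequent is at most
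$$\exp\big((4\mu_j+2H_0-\mu((j,m]\setminus R))/6\big)\le e^{-4\Lambda}.$$
The last inequality holds because $\mu((j,m])\ge4\mu_j+\ell P/2$ and $\ell P/2\ge2H_0+\mu(R)+24\Lambda$.

Consider the last rejected item, if there is one. Except with probability $e^{-3\Lambda}$, either $X_*$ is infrequent, or no item is rejected and $X_*=\mathcal I\setminus R$ is frequent. In the second case Lemma 5, with $\mu(R)=O(\Lambda)$ in place of $\Lambda$, concludes. It remains to show that "$X_*$ is infrequent and $M\le e^\Lambda$" is unlikely.

**Light items.** Condition on the first $b$ columns. By (2), $A\cup Q$ is frequent except with probability $e^{-3\Lambda}$. Fix a chain $X_0=A\cup Q\subset X_1\subset\dots\subset X_*$ in which each step adds one middle group or one item outside all groups. Each step has weight at most $\Lambda$. If $X_0$ is frequent and $X_*$ is not, then for some $r$ the pattern $X_r$ is frequent and $X_{r+1}$ is not.

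Fix $r$. For each union $V$ of $k$ middle groups, let $A_V=(X_r\setminus Q)\,\triangle\,V$. By (3),
$$\Pr[A_V\text{ infrequent},\ X_r\text{ frequent}]\le e^{(8\ell k-10\ell k)/6},$$
$$\Pr[X_{r+1}\text{ infrequent},\ A_V\cup R\text{ frequent}]\le e^{(96\ell k-100\ell k)/6}.$$
Both bounds are at most $e^{-200\Lambda}$. So, except with probability $4e^{-200\Lambda}$, if the chain becomes infrequent at this step, then at least half of the sets $V$ have $A_V$ frequent and $A_V\cup R$ infrequent.

Now take the minor defined by the items of $X_r$ outside all groups, whose items are the middle groups followed by the groups of $R$. Those sets $V$ give more than $e^{20\Lambda}$ open nodes of this minor, at the level of the last middle group. The hypothesis of Lemma 2 holds there, since $Pe^{-\ell/16}\le\Lambda$. By Lemma 2(a), this occurs together with $M\le e^\Lambda$ with probability at most $e^{-3\Lambda}$.

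There are at most $m$ values of $r$. The exceptional probabilities sum to less than $e^{-\Lambda}$. ∎

### 4.5 End of the proof

Call $N$ *sufficient* if there is a level $i$ such that at most $N$ open nodes have level at most $i$, and every open node of level $i$ has a residual database with $\min(C^+,C^-)\le N$. Then $T\le(2mnN)^{O(1)}$.

We claim that for each admissible $\Lambda$, outside an event of probability $e^{-\Lambda}$, the inequality $M\le e^\Lambda$ implies that some $N=e^{O(\Lambda)}$ is sufficient. Put $\Lambda'=200\Lambda$.

*Case 1: for some $\ell\ge2000$ there are $\lceil\Lambda'e^{\ell/32}\rceil$ disjoint groups with weights in $[\ell,2\ell]$.* Then $\ell\le32\log m\le\Lambda'/2$. Let $i$ be the largest index with $\mu_i>\Lambda'$ and $\mu((i,m])\le8\mu_i$, or $0$ if there is none. Both parts of Lemma 2 apply at level $i$.

Condition on the first $i$ columns. This fixes the family of Lemma 2(b). The residual database of each member satisfies the hypotheses of Lemma 6 with $\Lambda'$, and has at most $M$ maximal frequent patterns. The total failure probability is at most $e^{-3\Lambda}+e^{150\Lambda-\Lambda'}$.

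*Case 2: there is no such $\ell$.* Let $i$ be the number of items of weight at least $2000$. Summing over $\ell=2000,4000,8000,\dots$ gives
$$\sum_{l\le i}e^{-\mu_l/16}\le\sum_\ell\Lambda'e^{-\ell/32}\le\Lambda .$$
Greedy packing of the other items into groups of weight in $[2000,4000]$ shows that $\mu((i,m])=O(\Lambda)$.

Apply Lemma 2 with $\Lambda''=\max(\Lambda,\mu((i,m]))$, and condition on the first $i$ columns. By Lemma 3 and Markov's inequality, all members of the family have residual databases with $C^-\le e^{153\Lambda''}$, except with probability $e^{-2\Lambda''}$. The claim follows.

Finally, sum the exceptional probabilities over the integers $\Lambda\ge\Lambda_0=\lceil\log(100mn/\delta)\rceil$. The total is at most $\delta$. Outside these events, apply the claim with $\Lambda=\max(\Lambda_0,\lceil\log M\rceil)$. This proves Theorem 1. ∎

## 5 Proofs of Theorems 2 and 3

### 5.1 Noisy databases

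Let $t=\lceil2\log(mn)/\varepsilon\rceil$. Let $a=\lfloor\alpha\log m\rfloor$, where $\alpha>0$ is small enough that $\varepsilon^{a+1}\ge\min(m,n)^{-1/2}$ for large $m$. Put $m'=\lceil2m(1-\varepsilon)^a\rceil=m^{1-\Omega(1)}$. With probability $1-m^{-\Omega(\log m)}$, the forced entries alone guarantee the following.

1. No $t\times t$ submatrix, in any order of its rows and columns, has only ones off the diagonal.
2. For any set of at most $a$ transactions and any other transaction, some item belongs to all of the former and not to the latter.
3. Every pattern of at most $a$ items has frequency at least $t$.
4. Any $a$ transactions share at most $m'$ items.
5. Every transaction has at most $(1-\varepsilon/2)m$ items.

Property 1 fails with probability at most $(mn)^t(1-\varepsilon)^{t(t-1)}$. Properties 2–5 involve $m^{O(\log m)}$ events, each failing with probability $\exp(-m^{\Omega(1)})$ by the Chernoff bounds.

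**Positive border.** We show $\min(C^+,C^-)\le(mM)^{O(1)}$, which bounds $T$. Note that $C^-\le n^\gamma$.

- If $\gamma\ge t$, frequent patterns have fewer than $t$ items by property 1. There are at most $2^tM=m^{O(1)}M$ of them.
- If $\gamma\le a$, property 2 makes every set of $\gamma$ transactions the support of a maximal frequent pattern. So $M\ge\binom n\gamma\ge n^{\gamma/2}$.
- If $a<\gamma<t$, properties 3 and 4 give $M\ge\binom ma/\binom{m'}a=m^{\Omega(\log m)}$, while $n^\gamma=m^{O(\log m)}$.

**Negative border.** Let $M^-$ be its size. A pattern is *free* [5] if removing any item increases its frequency. Subsets of free patterns are free, and minimal infrequent patterns are free. A level-wise search therefore finds the negative border in time polynomial in $mn$ and in the number of frequent free patterns.

If $\gamma\ge t$, this number is at most $2^tM$. By [4], $M\le(n-\gamma+1)M^-$ whenever $\mathcal I$ is infrequent, which holds by property 5.

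If $\gamma<t$, free patterns have fewer than $t$ items by property 1, so there are $m^{O(\log m)}$ of them. By property 5, a uniformly random pattern of $t$ items lies in some transaction with probability at most $n(1-\varepsilon/2)^t\le1/2$. Otherwise it contains a minimal infrequent pattern, which has more than $a$ items by property 3. Hence $M^-\ge\frac12(m/t)^a=m^{\Omega(\log m)}$. ∎

### 5.2 Markovian databases

**The source.** A transaction consists of $k$ blocks of nine items, the $i$-th being
$$1\;1\;1\;1\;0\;\tau\;x_i\;y_i\;0 .$$
The bit $\tau$ is the same in all blocks and equals 1 with probability $q=1/(10k)$. Given $\tau$, the pairs $(x_i,y_i)$ are independent, and each equals $(1,1)$ with probability $1-1/k$. Otherwise it is $(0,0)$ if $\tau=0$, and is uniform on $\{(1,0),(0,1)\}$ if $\tau=1$.

Four consecutive ones occur only at the start of a block. Any 12 consecutive symbols therefore reveal the position within the block and the value of $\tau$. So this is a homogeneous Markov chain of order 12. Take $n=\Delta k^2$, where $\Delta$ is a large integer constant.

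A transaction is *full* if all its pairs are $(1,1)$, which has probability $\eta=(1-1/k)^k$. A transaction with $\tau=1$ that is not full is a *conjunction* on variables $v_1,\dots,v_k$. It has the literal $v_i$ for each pair $(1,0)$ and the literal $\neg v_i$ for each pair $(0,1)$.

For an assignment $\varphi$, let $A_\varphi$ contain the item $x_i$ if $v_i$ is true, and $y_i$ otherwise. A transaction contains $A_\varphi$ exactly when it is full or is a conjunction satisfied by $\varphi$. The second event has a probability $r\le q$ that does not depend on $\varphi$. A transaction is a conjunction of three literals with probability $r_3\sim q/(6e)$, so $nr_3\ge\Delta k/200$ for large $k$. Put
$$\beta=\Delta k/50000,\qquad\gamma=\lfloor n\eta+nr+2\beta\rfloor+1 .$$

**The typical border.** Let $B_i$ consist of the items that are always 1 and of all $x_j,y_j$ with $j\ne i$. For large $\Delta$ and $k$, the following hold together with probability at least $9/10$.

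- The number of full transactions is within $\beta$ of $n\eta$, by Chebyshev's inequality.
- Each assignment satisfies at most $nr+\beta$ conjunctions. The Chernoff bound is $e^{-\Omega(\Delta k)}$ for each of the $2^k$ assignments.
- At most $\Delta k$ transactions have $\tau=1$.
- For each $i$, at least $\Delta k/4$ transactions have $\tau=0$ and $(0,0)$ in block $i$ only. Their mean number is at least $\Delta k/3$.

Then every $B_i$ is frequent, while the $\tau$-items and all the $A_\varphi$ are infrequent. A frequent pattern must miss both items of some pair, so the positive border is $\{B_1,\dots,B_k\}$.

**The reduction.** Suppose an exact algorithm runs in time $(mnM)^{c'}$ with probability at least $2/3$. As in Feige's treatment of 3AND [9], we pass from clauses to conjunctions.

Given a 3CNF formula with $k$ variables and $\Delta k$ clauses, draw a database from the source. Give up if the number of full transactions is not within $\beta$ of $n\eta$, or if there are more than $\Delta k$ conjunctions of three literals. Otherwise replace the $s$-th such conjunction by one of the seven assignments satisfying the $s$-th clause, chosen uniformly and read as a conjunction. Run the algorithm for $(mnk)^{c'}$ steps. Answer "unsatisfiable" exactly when it returns $\{B_1,\dots,B_k\}$.

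For a random formula, the replacement preserves the law of the database. The answer is then "unsatisfiable" with probability at least $2/3-1/10>1/2$.

Suppose instead that $\varphi$ satisfies the formula. Each replaced conjunction is satisfied by $\varphi$ independently with probability $1/7$ instead of $1/8$. Unless we give up, the number of satisfied conjunctions thus coincides with a binomial variable of mean
$$nr+nr_3/56\ge nr+4\beta+1 .$$
With probability $1-o(1)$, either we give up or $A_\varphi$ is frequent. Since $A_\varphi$ lies in no $B_i$, an exact algorithm cannot then return $\{B_1,\dots,B_k\}$. This contradicts $(\mathcal H_2)$. ∎

## 6 Conclusion

Mining maximal frequent patterns is intractable in the worst case, but it is output-polynomial on average for independent items of known ranking, whatever the dimensions, probabilities and threshold. With polynomially related dimensions, constant noise makes both borders tractable under arbitrary correlations. Under Feige's hypothesis in randomized form, a Markovian source of bounded order with nearly deterministic transitions is hard for exact algorithms.

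Three questions remain. The exponent that our proof gives in Theorem 1 is astronomically large, and its true value is unknown. We have not shown that the ranking by probability can be replaced by the ranking by observed frequency. Finally, we do not know whether Theorem 1 extends to the negative border.
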